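# A Laplacian Criterion for the Loadability of DC Microgrids with Finite-Energy Buses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which constant power demands a DC microgrid can serve indefinitely within a prescribed voltage band. The sources hold a common constant voltage, and each of the $N$ other buses has an unsaturated converter with a finite energy store. No equilibrium is assumed to exist. We derive a convex condition on the grounded Laplacian that is necessary under every controller. For lossless converter filters and lines with a common positive time constant, the condition becomes sufficient once the demand is scaled down. The scaling factor is a universal constant if the unpowered buses form a planar network, and is of order $1/\ln^2N$ in general. For a fixed band, the logarithmic order is optimal, whereas operating at an equilibrium can lose a factor of order $N$ even on a single feeder. The demands are served by periodic voltages. For consuming loads, local controllers stabilise this operation globally, given precomputed references, a common clock and a means of dissipating surplus energy. Unequal time constants and filter losses are covered with explicit penalties.

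## I. Introduction

The load that a DC network can carry is usually identified with the solvability of its power flow equations. Controller design then starts from a solution of these equations and aims to stabilise it against the negative incremental impedance of constant power loads.

Malan, Ferguson, Cucuzzella, Scherpen and Hohmann [1] study this problem when only some buses have a lasting power supply. The other buses have converters with finite stores, and the lines are inductive. They assume that an equilibrium exists and drive the converter currents at the unpowered buses to zero. A finite store, however, restricts only the mean *power* of a converter. The converter may absorb power at one frequency and return it at another. The load limit of this hardware therefore need not be the power flow limit. We bound it from above and below on arbitrary networks.

*Literature Review:* Conditions for the existence of equilibria with constant power loads are given in [2]–[5], and [6] characterises the feasible demands completely. Stability certificates such as [1], [7], [8] concern these equilibria. Periodic orbits appear in [9], where the periodicity is imposed by the demand and can reduce the load margin.

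That periodic operation can outperform steady operation is a classical idea [10]. So is the orthogonality of power at different frequencies, which is used inside converters [11] and in multifrequency microgrids [12]. Small AC signals have also been injected into DC microgrids for droop control [13]. We build on this mechanism. We are not aware of published bounds that determine, even up to a constant, the demand that a general network can serve by using it.

*Main Contributions:* Let $V$ be the common source voltage, $V\pm w$ the voltage band, $\mathcal L$ the grounded Laplacian and $p(x)$ the power delivered at constant bus voltages $x$. The power flow equations read $P=p(x)$. We show that the relevant condition for finite-energy buses is

$$\operatorname{diag}\big(P-p(x)\big)\preceq w^2\mathcal L\quad\text{for some }x\in[V-w,V+w]^N.\tag{1}$$

For the model of Section II, the contributions are:

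1. A proof that (1) is necessary under any controller, including centralised and time-varying ones.
2. A proof that, for lossless filters, (1) suffices to serve $\varepsilon P$. Here $\varepsilon=1/(125000\chi)$ if the unpowered buses form a planar graph and $\varepsilon=1/(5000\chi\ln^2(4N))$ in general, where $\chi$ is the ratio of the largest to the smallest line time constant. We also give a version with filter losses.
3. A local controller that stabilises this operation globally for unknown, time-varying loads between zero and their ratings. It uses precomputed references and a common clock, and dissipates any surplus.
4. Networks with $\chi=1$ which show, for a fixed band, that the order $\ln^2N$ is optimal. For lossless filters and consuming loads, we also show that the worst-case loss from operating at an equilibrium is of order exactly $N$.

These results concern scaling with the network. The constants are not optimised, and we make no claim about the size of the gain in a typical installation.

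*Paper Organisation:* Section II states the model and objectives. Section III gives the limits that hold for all controllers, and Section IV constructs voltages that approach them. Section V provides the feedback law and Section VI the extremal networks. Section VII concludes.

*Notation and Preliminaries:* Vector inequalities are entrywise, $\preceq$ is the semidefinite order, $\mathbf 1$ is the vector of ones and $\mathrm j^2=-1$. We write $\langle f\rangle$ for a time average and $\tilde f=f-\langle f\rangle$. For bounded signals that are not periodic, averages are taken over one sequence of horizons $T_m\to\infty$, chosen so that the finitely many averages in use converge. The derivative of a bounded signal has average zero.

We use three known facts.

- **(F1)** A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.
- **(F2)** A proper vertex colouring is *acyclic* if any two colours induce a forest. Every planar graph has an acyclic colouring with five colours [14].
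- **(F3)** The matrix with zero diagonal and off-diagonal entries $1/(k-n)$ has spectral norm at most $\pi$ (Hilbert's inequality, see [15]).

## II. Modelling and Problem Description

### A. DC Network Model

We use the model of [1] with ideal sources and with the constant power part of its loads. The buses consist of sources $\mathcal S$ and unpowered buses $\mathcal F=\{1,\dots,N\}$. Let $\mathcal G$ be the simple graph that the lines induce on $\mathcal F$. Lines between two sources play no role and are omitted. The sum $\sum_{l=kn}$ runs over the lines $l$ at bus $k$, with $n$ denoting the other end.

*1) Lines:* A line with conductance $g_l>0$ and time constant $\tau_l$ carries a current $I_l$ from $n$ to $k$, where

$$\tau_l\dot I_l=-I_l+g_l(v_n-v_k).\tag{2}$$

The net line current into bus $k$ is $J_k=\sum_{l=kn}I_l$.

*2) Unpowered buses:* With converter voltage $u_k$ and filter current $i_k$,

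$$L_k\dot i_k=-R_ki_k-v_k+u_k,\qquad C_k\dot v_k=i_k+J_k-i_{\mathrm L,k}(v_k),\tag{3}$$

where $L_k,C_k>0$ and $R_k\ge0$. The filter is *lossless* if $R_k=0$. The load current is

$$i_{\mathrm L,k}(v)=P_kv/\max\{v,v_{\rm crit}\}^2.$$

While $v_k\ge v_{\rm crit}$, the load consumes $P_k$, and the power drawn from the store is

$$u_ki_k=P_k-v_kJ_k+R_ki_k^2+\tfrac{d}{dt}\big(\tfrac12L_ki_k^2+\tfrac12C_kv_k^2\big).\tag{4}$$

**Assumption 1.** The network is connected, $\mathcal S\neq\emptyset$, and all sources hold the constant voltage $V$. All $\tau_l$ are positive and the inputs $u_k$ are unconstrained. The band half-width $w>0$ satisfies $V-w\ge v_{\rm crit}>0$.

This assumption holds throughout. Put $\mathcal X=[V-w,V+w]^N$ and $\chi=\max_l\tau_l/\min_l\tau_l$.

*3) Static quantities:* The grounded Laplacian $\mathcal L\succ0$ is defined by $(\mathcal L\phi)_k=\sum_{l=kn}g_l(\phi_k-\phi_n)$, with $\phi=0$ on $\mathcal S$. At constant voltages $x$, with $x=V$ on $\mathcal S$, bus $k$ receives the power

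$$p_k(x)=\sum_{l=kn}g_lx_k(x_n-x_k)=\frac12\sum_{l=kn}g_l\big[x_n^2-x_k^2-(x_n-x_k)^2\big].\tag{5}$$

### B. Control Problem

**Definition 1.** A constant demand $P\in\mathbb R^N$ is *sustainable* if, for some initial state and input, the solution of (2), (3) satisfies

$$\sup_{t\ge0}|v_k(t)-V|\le w,\qquad \sup_{t\ge0}\int_0^tu_ki_k\,ds<\infty,\qquad k\in\mathcal F.$$

The set of sustainable demands is $\mathcal P$. The set of demands that satisfy (1) is $\mathcal Q$.

The definition bounds the energy that a store supplies and allows it to discard a surplus. Proposition 10 shows that the main theorem does not rely on discarding when $P\ge0$.

For a load pattern $P\ge0$, $P\ne0$, let $\mu_{\rm sus}$, $\mu_{\mathcal Q}$ and $\mu_{\rm eq}$ be the suprema of those $\mu\ge0$ for which $\mu P$ lies in $\mathcal P$, $\mathcal Q$ and $p(\mathcal X)$, respectively. Thus $\mu_{\rm eq}$ is the usual power flow limit within the band. Finally, let

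$$\lambda=\max\{t:\ t\operatorname{diag}P\preceq\mathcal L\}$$

be the smallest eigenvalue of $\mathcal L$ relative to the load pattern.

**Objective 1.** Determine $\mathcal P$ from static network data, up to a factor that depends as little as possible on the network.

**Objective 2.** Serve the demands so obtained with stabilising local feedback.

**Remark 1.** In the variables $s_k=x_k^2$, the function $p_k=\sum_{l=kn}g_l(\sqrt{s_ks_n}-s_k)$ is concave. Hence $\mathcal Q$ is convex. It is described by second-order cone constraints and one linear matrix inequality of order $N$.

## III. Limits for Arbitrary Controllers

We first bound the power that any voltage trajectory can deliver.

**Theorem 2.** *Every $P\in\mathcal P$ lies in $\mathcal Q$ and satisfies $\operatorname{diag}P\preceq(V+w)^2\mathcal L$.*

*Proof.* The voltages are bounded, so the line currents are bounded by (2). Integrate (4), drop the filter loss and the final stored energy, and divide by the horizon. This gives

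$$P_k\le\langle v_kJ_k\rangle.\tag{6}$$

Let $x=\langle v\rangle\in\mathcal X$. Averaging (2) gives $\langle I_l\rangle=g_l(x_n-x_k)$. Therefore $\langle v_kJ_k\rangle=p_k(x)+a_k$, where $a_k=\langle\tilde v_k\tilde J_k\rangle$. The centred signals also satisfy (2). Multiplying that equation by $\tilde I_l$ and averaging yields

$$\langle(\tilde v_n-\tilde v_k)\tilde I_l\rangle=\langle\tilde I_l^2\rangle/g_l.\tag{7}$$

Let $\phi\ge0$ vanish on $\mathcal S$. Orient each line so that $\phi_k\ge\phi_n$, and put $\sigma_l=\langle\tilde I_l^2\rangle^{1/2}$. Since $\langle\tilde v_n^2\rangle\le w^2$, the contribution of line $l$ to $\sum_k\phi_k^2a_k$ is

$$\begin{aligned}\phi_k^2\langle\tilde v_k\tilde I_l\rangle-\phi_n^2\langle\tilde v_n\tilde I_l\rangle&=(\phi_k^2-\phi_n^2)\langle\tilde v_n\tilde I_l\rangle-\phi_k^2\sigma_l^2/g_l\\&\le2w(\phi_k-\phi_n)\phi_k\sigma_l-\phi_k^2\sigma_l^2/g_l\\&\le w^2g_l(\phi_k-\phi_n)^2.\end{aligned}$$

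Summing over the lines gives $\sum_k\phi_k^2a_k\le w^2\phi^T\mathcal L\phi$. This extends to every $\phi$, because taking absolute values does not increase $\phi^T\mathcal L\phi$. With (6), it proves (1). The same calculation for the uncentred signals, with $\langle v_n^2\rangle\le(V+w)^2$, proves the second claim. ∎

For comparison, we record what equilibria achieve. The fixed-point argument is standard [3]–[5].

**Proposition 3.** *Let $P\ge0$, $P\neq0$. If $P\le p(x)$ for some $x\in\mathcal X$, then $P\in p(\mathcal X)$. Moreover, $\mu_{\rm eq}\ge w(V-w)\lambda/N$.*

*Proof.* The power flow solutions are the fixed points of $\Phi(x)=V\mathbf 1-\mathcal L^{-1}(P_k/x_k)_k$. By (F1), $\Phi$ preserves order on positive vectors and $\Phi\le V\mathbf 1$. If $x\in\mathcal X$ and $x\le\Phi(x)$, the iterates of $x$ therefore increase to a fixed point in $\mathcal X$. The inequality $P\le p(x)$ implies $x\le\Phi(x)$, which proves the first claim.

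The maximum principle gives $(\mathcal L^{-1})_{kn}\le(\mathcal L^{-1})_{nn}$. Hence

$$(\mathcal L^{-1}P)_k\le\operatorname{tr}(\mathcal L^{-1}\operatorname{diag}P)\le N/\lambda.$$

For the demand $\mu P$ with $\mu=w(V-w)\lambda/N$, the vector $x=(V-w)\mathbf 1$ thus satisfies $x\le\Phi(x)$. ∎

**Remark 2.** For $P\ge0$, two ingredients are needed to exceed the power flow limit.

- *Nonzero mean converter currents.* If $\langle i_k\rangle=0$ for all $k$, Jensen's inequality gives $\langle J_k\rangle=\langle P_k/v_k\rangle\ge P_k/\langle v_k\rangle$. Then $P\le p(\langle v\rangle)$ and Proposition 3 applies. This covers the voltage following controller of [1], whose averaged state equations give $\langle i_k\rangle=0$ on bounded trajectories.
- *Line inductance.* If all $\tau_l$ were zero, the Cauchy–Schwarz inequality would give $\langle v_kJ_k\rangle\le p_k(x)$ for $x_k=\langle v_k^2\rangle^{1/2}$. This is the mechanism behind exact relaxations of DC power flow [16].

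## IV. Power Transfer by Voltage Ripple

An inductive line transfers power between two sinusoids of equal amplitude if their phases differ. Voltage drops accumulate along a path until they exhaust the band, whereas phase shifts can accumulate without limit. On a meshed network, however, the phase differences must be compatible around every cycle. We resolve this by alternating between several phase patterns. It is convenient to describe the patterns as random and to convert probabilities into time shares afterwards.

### A. Phase Assignments

**Definition 4.** A number $\gamma\in(0,1]$ is a *phase constant* of $\mathcal G$ if the following holds. For every graph $\mathcal H$ obtained from $\mathcal G$ by contracting edges, and every linear order on its vertices, there are random complex numbers $\zeta_k$ of modulus one such that

$$\mathbb E\operatorname{Im}(\bar\zeta_k\zeta_n)=\gamma\quad\text{for every edge }kn\text{ of }\mathcal H\text{ with }k>n.$$

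Loops and repeated edges are discarded after contraction.

**Proposition 5.** *Forests have phase constant $1/2$ and planar graphs have phase constant $1/5$. Every graph on $N$ vertices has phase constant $1/\ln(4N)$.*

*Proof.* Suppose $\mathcal H$ has an acyclic colouring with colours in $\mathbb Z_q$. Draw $m$ uniformly from $\mathbb Z_q$ and keep the edges whose two colours sum to $m$. The colour sets $\{c,m-c\}$ partition $\mathbb Z_q$, so the kept edges form a forest on the vertices of $\mathcal H$. Give one vertex of each tree an independent uniform phase. Extend it over the tree so that $\bar\zeta_k\zeta_n=\mathrm j$ on each kept edge with $k>n$.

An edge of $\mathcal H$ with both ends in one tree has colours $c$ and $m-c$, so it is kept. An edge that is not kept thus joins different trees and contributes zero in expectation. Each edge is kept with probability $1/q$, which gives $\gamma=1/q$. Forests and planar graphs are closed under contraction, and they admit $q=2$ and, by (F2), $q=5$.

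For a general graph, number the vertices of $\mathcal H$ consecutively in the given order. Put $t_m=(2m-1)\pi/N$ for $m=1,\dots,N$. For integers $0<d<N$ we have $\sum_m\cos(dt_m)=0$ and

$$\cot(t/2)\sin(dt)=1+2\sum_{s=1}^{d-1}\cos(st)+\cos(dt).$$

It follows that $\frac1N\sum_m\cot(t_m/2)\sin(dt_m)=1$. Also,

$$\frac1N\sum_m|\cot(t_m/2)|\le\frac4\pi\sum_{s<N,\ s\text{ odd}}\frac1s\le\frac4\pi+\frac2\pi\ln N\le\ln(4N).$$

Let $\gamma=1/\ln(4N)$. With probability $\gamma|\cot(t_m/2)|/N$, take $\zeta_k=\exp(-\mathrm jkt_m\operatorname{sign}\cot(t_m/2))$. With the remaining probability, take $\zeta\equiv1$. The identity above with $d=k-n$ gives the claim. ∎

Acyclic colourings were used to handle arbitrary edge orientations in [17]. The second construction is the classical one for triangular truncation of matrices [18], [19].

Definition 4 prescribes the same transfer on every edge. The next proposition makes the transfer follow a prescribed height function, with a surplus to pay for line losses. Its proof uses shifted layers in the manner of [20].

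**Proposition 6.** *Let $\gamma$ be a phase constant of $\mathcal G$ and let $h\in\mathbb R^N$. There is a random vector $z\in\mathbb C^N$ such that $|z_k|\le1$, $\mathbb E|z_k|^2$ is independent of $k$, and every ordered pair of adjacent $k,n\in\mathcal F$ satisfies*

$$\mathbb E\operatorname{Im}(\bar z_kz_n)\ge\frac\gamma8\big(1-e^{h_n-h_k}\big)+\frac{\gamma}{144}\,\mathbb E|z_k-z_n|^2.\tag{8}$$

*Proof.* We mix two patterns. For an adjacent pair, write $\rho=h_k-h_n$.

*Small height differences.* Let $\Theta$ be exponentially distributed with mean one and set $z_k'=e^{-\mathrm j\Theta h_k}$. Since $\mathbb Ee^{\mathrm j\Theta\rho}=1/(1-\mathrm j\rho)$,

$$\mathbb E\operatorname{Im}(\bar z_k'z_n')=\frac{\rho}{1+\rho^2},\qquad\mathbb E|z_k'-z_n'|^2=\frac{2\rho^2}{1+\rho^2}.$$

*Large height differences.* Draw $s$ uniformly from $[0,\pi)$ and place bus $k$ in layer $\lfloor(h_k-s)/\pi\rfloor$. Contract all edges within layers, and order the resulting vertices by layer, breaking ties arbitrarily. Given $s$, draw $\zeta$ as in Definition 4. Set

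$$z_k''=|\sin(h_k-s)|\,\zeta_{[k]},$$

where $[k]$ is the vertex that contains $k$. Then $\mathbb E|z_k''|^2=1/2$, so $\mathbb E|z_k''-z_n''|^2\le2$.

We also have $|z_k''-z_n''|\le|\rho|$. Within a layer, this holds because $[k]=[n]$. Across layers, a zero of $\sin(\cdot-s)$ lies between the two heights, so $|z_k''|+|z_n''|\le|\rho|$.

Given $s$, the mean of $\operatorname{Im}(\bar z_k''z_n'')$ is zero within a layer and is $\gamma\operatorname{sign}(\rho)|z_k''||z_n''|$ across layers. Averaging over $s$ gives $\mathbb E\operatorname{Im}(\bar z_k''z_n'')=\gamma M(\rho)/(2\pi)$, where $M$ is odd and

$$M(\rho)=\begin{cases}2\int_0^\rho\sin t\,\sin(\rho-t)\,dt=\sin\rho-\rho\cos\rho,&0\le\rho\le\pi,\\[3pt]2\int_0^\pi|\sin t\,\sin(t+\rho)|\,dt=\int_0^\pi|\cos\rho-\cos t|\,dt,&\rho\ge\pi.\end{cases}\tag{9}$$

*Mixture.* Take $z=z'$ with probability $\gamma/8$, $z=z''$ with probability $\pi/4$, and $z=0$ otherwise. Then $\mathbb E|z_k-z_n|^2\le2\min\{1,\rho^2\}$ and $\mathbb E\operatorname{Im}(\bar z_kz_n)=\gamma f(\rho)/8$, where $f(\rho)=\rho/(1+\rho^2)+M(\rho)$. The Appendix shows that

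$$f(\rho)\ge1-e^{-\rho}+\tfrac19\min\{1,\rho^2\}\qquad\text{for all }\rho\in\mathbb R,\tag{10}$$

and (8) follows. ∎

### B. Periodic Voltage References

Let $r$ be a periodic voltage vector and let $I_l^r,J_k^r$ be the periodic currents that it produces in (2). For $\kappa\ge0$, define

$$\Pi_k(r)=\langle r_kJ_k^r\rangle-\kappa\sum_{l=kn}\langle(I_l^r)^2\rangle/g_l.$$

For $\kappa=0$, this is the mean power received by bus $k$. The second term is a reserve for filter losses. By orthogonality, $\Pi_k(r)=\Pi_k(\langle r\rangle)+\Pi_k(\tilde r)$, where $\langle r\rangle=V$ and $\tilde r=0$ on $\mathcal S$.

**Theorem 7.** *Let $\gamma$ be a phase constant of $\mathcal G$, let $\kappa\ge0$, and put*

$$K=1+2\kappa,\qquad\varepsilon=\frac{\gamma^2}{5000\chi K},\qquad\omega=\frac{72K}{\gamma\min_l\tau_l}.\tag{11}$$

*For every $P\in\mathcal Q$ there is a smooth periodic $r$ with $\Pi_k(r)>\varepsilon P_k$ for all $k\in\mathcal F$. It satisfies*

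$$V-\tfrac w3\le\langle r_k\rangle\le V+\tfrac w{10},\qquad|\tilde r_k|\le\tfrac w2,\qquad\langle\dot r_k^2\rangle\le\omega^2w^2.\tag{12}$$

*Proof.* Write $P=p(\hat x)+w^2y$ with $\hat x\in\mathcal X$ and $\operatorname{diag}y\preceq\mathcal L$. Let $b_k$ be the total conductance of the lines from $k$ to $\mathcal S$.

*Step 1: Mean voltages.* Put $\Delta=w^2/(4K)$ and define $x_k>0$, $k\in\mathcal F$, by

$$x_k^2=V^2+\varepsilon(\hat x_k^2-V^2)-\Delta.$$

Since $\hat x_k\le2V$,

$$|x_k-V|\le3\varepsilon|\hat x_k-V|+\Delta/V\le w/3,\qquad x_k-V\le3\varepsilon w\le w/10.\tag{13}$$

As in (5),

$$\Pi_k(x)=\frac12\sum_{l=kn}g_l\big[x_n^2-x_k^2-K(x_n-x_k)^2\big].$$

If $n\in\mathcal F$, then $x_n^2-x_k^2=\varepsilon(\hat x_n^2-\hat x_k^2)$. Since $x_k,x_n\ge2V/3$, this gives $|x_n-x_k|\le3\varepsilon|\hat x_n-\hat x_k|$. As $18K\varepsilon\le1$, we obtain $K(x_n-x_k)^2\le\varepsilon(\hat x_n-\hat x_k)^2$.

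If $n\in\mathcal S$, then $V^2-x_k^2=\varepsilon(V^2-\hat x_k^2)+\Delta$. By (13),

$$K(V-x_k)^2\le18K\varepsilon^2(V-\hat x_k)^2+2K\Delta^2/V^2\le\varepsilon(V-\hat x_k)^2+\Delta/2.$$

Summing over the lines at $k$ gives

$$\Pi_k(x)\ge\varepsilon p_k(\hat x)+\frac{w^2b_k}{16K}.\tag{14}$$

*Step 2: One sinusoid.* Put $\xi_l=\omega\tau_l$ and $B_l=g_l\xi_l/(1+\xi_l^2)$. For $z\in\mathbb C^N$, extended by zero to $\mathcal S$, consider the ripple $\tilde r_k^z=\frac w2\operatorname{Re}(z_ke^{\mathrm j\omega t})$. The current of line $l$ has phasor $\frac w2g_l(z_n-z_k)/(1+\mathrm j\xi_l)$. Therefore

$$\Pi_k(\tilde r^z)=\frac{w^2}8\sum_{l=kn}B_l\left[\operatorname{Im}(\bar z_kz_n)+\frac{|z_n|^2-|z_k|^2-K|z_n-z_k|^2}{2\xi_l}\right].\tag{15}$$

Since $72K/\gamma\le\xi_l\le72K\chi/\gamma$,

$$\frac{K}{2\xi_l}\le\frac\gamma{144},\qquad\frac{\gamma g_l}{73K\chi}\le B_l\le\frac{g_l}{72K}.\tag{16}$$

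*Step 3: Choice of the heights.* Let $\mathcal B$ be the grounded Laplacian with weights $B_l$, and put $\nu=64\varepsilon/\gamma$. By (16), $B_l>\nu g_l$. Hence $\mathcal B\succ\nu\mathcal L\succeq\nu\operatorname{diag}y$. By (F1), the vector $\phi=(\mathcal B-\nu\operatorname{diag}y)^{-1}\mathbf 1$ is positive. With $\phi=0$ on $\mathcal S$, it satisfies

$$\sum_{l=kn}B_l(1-\phi_n/\phi_k)>\nu y_k.\tag{17}$$

Apply Proposition 6 with $h_k=\ln\phi_k$. For $n\in\mathcal F$, the expected bracket in (15) is at least $\frac\gamma8(1-\phi_n/\phi_k)$, by (8) and (16). For $n\in\mathcal S$, the bracket is at least $-K/\xi_l\ge\frac\gamma8-1$. Now (16) and (17) give

$$\mathbb E\,\Pi_k(\tilde r^z)>\frac{\gamma w^2}{64}\nu y_k-\frac{w^2b_k}{576K}=\varepsilon w^2y_k-\frac{w^2b_k}{576K}.$$

Adding (14) yields

$$\Pi_k(x)+\mathbb E\,\Pi_k(\tilde r^z)>\varepsilon P_k,\qquad k\in\mathcal F.\tag{18}$$

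*Step 4: Time sharing.* By the law of large numbers, (18) remains true when the expectation is replaced by the average over a suitable finite list of samples of $z$.

Let $T=2\pi/\omega$. Let $\theta$ be smooth and nondecreasing, with $\theta(t)=0$ for $t\le0$ and $\theta(t)=1$ for $t\ge T$. For an integer $m\ge1$ and each sample, form the block

$$[\theta(t)-\theta(t-mT)]\,\tilde r^z(t),\qquad0\le t\le(m+1)T.$$

Its first and last periods add up to one full sinusoid, so the block has zero mean. Concatenate the blocks cyclically to obtain $\tilde r$, and set $r=x+\tilde r$.

Between the first and last period of a block, the line currents differ from their sinusoidal steady state by an exponentially decaying term whose bound is independent of $m$. Thus $\Pi_k(\tilde r)$ tends to the sample average of $\Pi_k(\tilde r^z)$ as $m\to\infty$. Likewise, $\limsup_m\langle\dot r_k^2\rangle\le\omega^2w^2/8$. Any sufficiently large $m$ gives the claim. ∎

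### C. The Load Limit

Combining Theorems 2 and 7 gives the main result and achieves Objective 1.

**Theorem 8.** *Let Assumption 1 hold and let the filters be lossless. Let $\gamma$ be a phase constant of $\mathcal G$. In particular, one may take $\gamma=1/5$ if $\mathcal G$ is planar and $\gamma=1/\ln(4N)$ in every case. With $\varepsilon=\gamma^2/(5000\chi)$,*

$$\varepsilon\mathcal Q\subseteq\mathcal P\subseteq\mathcal Q.\tag{19}$$

*Moreover, every load pattern $P\ge0$, $P\neq0$, satisfies*

$$\varepsilon w^2\lambda\le\mu_{\rm sus}\le(V+w)^2\lambda.\tag{20}$$

*Proof.* The upper bounds are Theorem 2. Let $P\in\varepsilon\mathcal Q$ and apply Theorem 7 to $P/\varepsilon$ with $\kappa=0$. The signals

$$v=r,\quad I_l=I_l^r,\quad i_k=C_k\dot r_k+P_k/r_k-J_k^r,\quad u_k=r_k+R_ki_k+L_k\dot i_k\tag{21}$$

form a periodic solution of (2), (3), which stays in the band by (12). By (4), $\langle u_ki_k\rangle=P_k-\Pi_k(r)<0$, so $P\in\mathcal P$. Finally, choosing $x=V\mathbf 1$ in (1) shows that $\mu_{\mathcal Q}\ge w^2\lambda$, which gives the lower bound in (20). ∎

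For a planar network with one cable type, the factor in (19) is independent of the size, the conductances, the loads and the band. The next two results address filter losses and the discarding of energy.

**Corollary 9.** *For arbitrary $R_k\ge0$, let $\kappa=3\max_kR_k\mathcal L_{kk}$ and take $\varepsilon,\omega$ from (11). Suppose that the vector with entries*

$$P_k+3R_k\big(P_k^2/(V-w)^2+C_k^2\omega^2w^2\big)$$

*lies in $\varepsilon\mathcal Q$. Then $P$ is sustainable, and there is a smooth periodic $r$ that satisfies (12) and*

$$\langle r_kJ_k^r\rangle>P_k+3R_k\Big(\langle(J_k^r)^2\rangle+C_k^2\langle\dot r_k^2\rangle+\frac{P_k^2}{(V-w)^2}\Big),\qquad k\in\mathcal F.\tag{22}$$

*Proof.* The Cauchy–Schwarz inequality gives $(J_k^r)^2\le\mathcal L_{kk}\sum_{l=kn}(I_l^r)^2/g_l$, so Theorem 7 yields (22). For the solution (21), the last term of (22) is at least $R_k\langle i_k^2\rangle$. Hence $\langle u_ki_k\rangle<0$ by (4). ∎

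**Proposition 10.** *In Theorem 8, every $P\in\varepsilon\mathcal Q$ with $P\ge0$ is served within the band by a periodic solution with $\langle u_ki_k\rangle=0$ for all $k$.*

*Proof.* Take $r=x+\tilde r$ from the proof of Theorem 8 and put $a_k=\Pi_k(\tilde r)$. By (7), a line delivers at most $g_l\langle\tilde r_n^2\rangle/4$ of ripple power to bus $k$. Thus $a_k\le\mathcal L_{kk}w^2/16$.

Maximise $\mathbf 1^Tx'$ subject to $x\le x'\le(V+w/10)\mathbf 1$ and $p(x')+a\ge P$. Raising $x_k'$ does not decrease $p_n(x')$ for $n\ne k$. A bus with a strict surplus therefore has $x_k'=V+w/10$. At such a bus $p_k(x')\le0$, so the surplus is at most $\mathcal L_{kk}w^2/16$.

Start from $x'+\tilde r$ and add a sinusoid of amplitude $A_k\le2w/5$ at each such bus. Choose the frequencies $\omega_k$ to be distinct proper subharmonics of the period of $r$, with $\omega_k\max_l\tau_l\le1/2$. By orthogonality, this sinusoid changes the mean power of no other bus. It lowers that of bus $k$ by

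$$\frac{A_k^2}2\sum_{l=kn}\frac{g_l}{1+\omega_k^2\tau_l^2}\ge\frac25A_k^2\mathcal L_{kk}.$$

Since $(2/5)^3>1/16$, some admissible $A_k$ removes the surplus exactly. The voltages remain in the band, and (21) completes the solution. ∎

**Remark 3.** The Laplacian comparison used in [1] for topology changes has a counterpart here. Suppose two networks on the same buses satisfy $\mathcal L_1\preceq\mathcal L_2$, and Theorem 8 holds for the second with factor $\varepsilon_2$. Then $\varepsilon_2w^2(V+w)^{-2}\mathcal P_1\subseteq\mathcal P_2$ by Theorem 2. The references must be recomputed after such a change.

## V. Bus Controllers

The solution (21) uses the exact load and a particular initial state. To achieve Objective 2, we track $r$ with

$$u_k=v_k+R_ki_k-\beta\big(i_k+\delta(v_k-r_k)\big)-\delta L_k(\dot v_k-\dot r_k),\qquad\beta,\delta>0.\tag{23}$$

Damping through $\dot v_k$ is due to [21]. As observed in [1], this derivative is available from the current of the filter capacitor. Apart from its reference and a common clock, each controller uses only local measurements.

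**Theorem 11.** *Let $\bar P\ge0$ and $\beta>0$. Let $r$ be smooth and periodic, with $\max_{k,t}|r_k(t)-V|<w$, and let it satisfy (22) for $P=\bar P$. There is a $\delta_0$ such that the following statements hold for every $\delta>\delta_0$, every measurable load $0\le P(t)\le\bar P$ and every initial state of (2), (3), (23).*

1. *Any two solutions with the same load converge to each other exponentially. For a constant load, there is a globally exponentially stable periodic solution.*
2. *After a finite time, $v(t)\in\mathcal X$.*
3. *The energy demand is bounded: $\sup_{0\le t_1\le t_2}\int_{t_1}^{t_2}u_ki_k\,dt<\infty$ for all $k\in\mathcal F$.*

*Proof.* Put $e=v-r$ and $\eta=i+\delta e$. The closed loop consists of (2) and

$$L_k\dot\eta_k=-\beta\eta_k,\qquad C_k\dot e_k=-\delta e_k+\eta_k-d_k,\qquad d_k:=C_k\dot r_k+i_{\mathrm L,k}(v_k)-J_k.\tag{24}$$

The load currents are Lipschitz in the voltage with constant $Y=\max_k\bar P_k/v_{\rm crit}^2$. Let $\delta'=\delta-Y>0$.

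*1)* Let $(\hat e,\hat I,\hat\eta)$ be the difference of two solutions, and put

$$W=\frac12\sum_kC_k\hat e_k^2+\frac12\sum_l\frac{\tau_l}{g_l}\hat I_l^2+\frac1{2\beta\delta'}\sum_kL_k\hat\eta_k^2.$$

The coupling terms between buses and lines cancel in $\dot W$, which leaves

$$\dot W\le-\delta'|\hat e|^2+\hat e^T\hat\eta-|\hat\eta|^2/\delta'-\sum_l\hat I_l^2/g_l.$$

The right side is negative definite, so $W$ decays exponentially. For a constant load, the period map is a contraction, and its fixed point gives the periodic solution.

*2)* The same calculation applies to $(e,I-I^r,\eta)$, with the additional forcing $J_k^r-C_k\dot r_k-i_{\mathrm L,k}(r_k)$. This forcing is bounded by a constant $F$ that depends only on the network, $r$ and $\bar P$. All solutions are therefore bounded.

Let $D=\max_k\limsup_{t\to\infty}|e_k|$. By (2), $\limsup|J_k-J_k^r|\le2\mathcal L_{kk}D$. Since $\eta\to0$, (24) gives

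$$\delta D\le F+\big(Y+2\max_k\mathcal L_{kk}\big)D.$$

Hence $D=O(1/\delta)$, uniformly in the load and the initial state. This proves the second claim for large $\delta$.

*3)* Put $q_k=-\delta e_k=i_k-\eta_k$. By (24), $(C_k/\delta)\dot q_k=-q_k+d_k-\eta_k$, and so

$$\frac{C_k}{\delta}\frac{d}{dt}q_k^2\le-q_k^2+(d_k-\eta_k)^2.$$

All signals are bounded and $\eta$ is integrable. Thus $\int_{t_1}^{t_2}i_k^2$ exceeds $\int_{t_1}^{t_2}d_k^2$ by at most a constant that is independent of $t_1,t_2$.

By (4) and the second step, for all sufficiently large $t_1$ the integral $\int_{t_1}^{t_2}u_ki_k$ is at most a constant plus the integral of

$$\bar P_k-r_kJ_k^r+3R_k\Big((J_k^r)^2+C_k^2\dot r_k^2+\frac{\bar P_k^2}{(V-w)^2}\Big)+\frac{F'}{\delta}.$$

Here $F'$ is independent of $\delta$, the load and the initial state. This function is periodic, and by (22) its mean is negative for large $\delta$. Its integrals are therefore bounded above. The initial finite interval contributes a bounded amount. ∎

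For lossless filters, Theorem 11 applies to every nonnegative $\bar P\in\varepsilon\mathcal Q$. By the third statement, a sufficiently large store that starts full and dissipates any surplus never empties. The required size depends on the initial transient.

## VI. Extremal Networks

In this section all lines have the same time constant $\tau$, and conductances are in normalised units.

### A. The Cost of Operating at an Equilibrium

By Theorem 2 and Proposition 3, every network and every load pattern satisfy

$$\frac{\mu_{\rm sus}}{\mu_{\rm eq}}\le\frac{(V+w)^2}{w(V-w)}\,N.$$

A single feeder attains this order in $N$.

**Proposition 12.** *Consider the path $0,1,\dots,N$ with a source at bus $0$ and lossless filters. Let the line from $k-1$ to $k$ have conductance $g_k=4^{-k}$, and let $P_k=g_k$. Then $\mu_{\rm sus}\ge w^2/80$, and this demand is served with all voltages in $[V-w,V]$. In contrast, $p(x)=\mu P$ has no positive solution if $\mu>V^2/(2N)$.*

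*Proof.* Let $A=w/2$, and choose $\alpha$ with $\sin\alpha=3/5$ and $\cos\alpha=4/5$. For $k\ge1$, set

$$r_k=V-A+A\cos(t/\tau-k\alpha).$$

By the calculation leading to (15), line $k\ge2$ delivers

$$\tfrac14A^2g_k(\sin\alpha+\cos\alpha-1)=A^2g_k/10$$

to bus $k$. Line $k+1$, if present, withdraws

$$\tfrac14A^2g_{k+1}(\sin\alpha-\cos\alpha+1)=A^2g_k/20.$$

Line $1$ delivers $g_1A(V-A)-g_1A^2/4\ge3g_1A^2/4$. Every bus thus receives at least $A^2g_k/20=w^2P_k/80$, and (21) gives the first claim.

At a positive power flow solution, line $k$ carries at least the load current $\mu g_k/x_k$. Hence $\mu\le x_k(x_{k-1}-x_k)\le(x_{k-1}^2-x_k^2)/2$. Summing over $k$ gives $\mu N\le V^2/2$. ∎

**Remark 4.** A gap of order $N$ survives filter losses. The vector $\phi_k=2^k$ satisfies $(\mathcal L\phi)_k\ge g_k\phi_k/4$, so $\lambda\ge1/4$. Suppose that $R_kg_k\le\varrho$ and $C_k\le c\,\tau g_k$. For any fixed $\varrho$ and all sufficiently small $c$, Corollary 9 bounds $\mu_{\rm sus}$ from below by a positive number. Neither this number nor the threshold for $c$ depends on $N$.

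### B. Sharpness of the Logarithmic Factor

The last result shows that the constant factor in Theorem 8 does not extend to all graphs.

**Theorem 13.** *For every $N\ge2$ there are a network with $\chi=1$ and a load pattern $P>0$ such that, for any filter parameters,*

$$\mu_{\rm sus}\le\frac{5Vw}{\ln^2N}\,\lambda\le\frac{5V}{w\ln^2N}\,\mu_{\mathcal Q}.$$

*Proof.* The second inequality follows from $\mu_{\mathcal Q}\ge w^2\lambda$. For the first, let $H_s=\sum_{m=1}^s1/m$, $H_0=0$ and $H=H_N$. Define

$$c_s=\frac{2(H-H_{s-1})}{H^2s}>0,\qquad s=1,\dots,N.$$

The identities $\sum_s2H_{s-1}/s=H^2-\sum_ss^{-2}$ and $\sum_s(H-H_{s-1})=N$ give

$$\bar c:=\sum_sc_s>1,\qquad\sum_ss\,c_s=2N/H^2.\tag{25}$$

*The network.* Fix a small $\vartheta>0$. For $k,s=1,\dots,N$, join bus $k$ to bus $k-s$ by a line of conductance $\vartheta^kc_s$, where every index $k-s\le0$ denotes the source. Let $P_k=\vartheta^k$. As $\vartheta\to0$,

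$$(\operatorname{diag}P)^{-1/2}\mathcal L(\operatorname{diag}P)^{-1/2}\to\bar c\,\mathrm{Id}.$$

Hence $\lambda\ge1$ for small $\vartheta$.

*Reduction to a triangular matrix.* Take a trajectory that sustains $\mu P$. Define $\psi$ by $\tau\dot\psi=v-V\mathbf 1-\psi$ and $\psi(0)=0$, with $\psi=0$ at the source. Then $|\psi_k|\le w$, and $I_l-g_l(\psi_n-\psi_k)\to0$ by (2).

Let $S$ be the $N\times N$ lower shift matrix and put $U=\bar c\,\mathrm{Id}-\sum_sc_sS^s$. Up to decaying terms, $\vartheta^{-k}J_k=-(U\psi)_k+O(\vartheta)$. Dividing (6) by $\vartheta^k$ and summing over $k$ gives

$$\mu N\le-V\mathbf 1^TU\langle\psi\rangle-\langle(\psi+\tau\dot\psi)^TU\psi\rangle+O(\vartheta),\tag{26}$$

where the implied constant depends only on $N,V,w$. The column sums of $U$ are nonnegative and add up to $\sum_ss\,c_s$. By (25), the first term of (26) is at most $2NVw/H^2$.

*The quadratic term.* Let $\Gamma=\mathrm{Id}-H^{-1}\sum_sS^s/s$. Since $S^N=0$ and $\sum_{m=1}^{s-1}1/(m(s-m))=2H_{s-1}/s$,

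$$U=\Gamma^2+(\bar c-1)\,\mathrm{Id}.$$

The second summand contributes $-(\bar c-1)\langle|\psi|^2\rangle\le0$ to (26).

Write $\Gamma=X+Z$ with $X$ symmetric and $Z$ skew-symmetric. Then $\psi^T\Gamma^2\psi=|X\psi|^2-|Z\psi|^2$. Integration by parts gives

$$\langle\dot\psi^T\Gamma^2\psi\rangle=\langle\dot\psi^T(XZ+ZX)\psi\rangle=-2\langle(X\psi)^TZ\dot\psi\rangle.$$

Consequently,

$$\begin{aligned}-\langle(\psi+\tau\dot\psi)^T\Gamma^2\psi\rangle&=\big\langle|Z\psi|^2-|X\psi|^2+2\tau(X\psi)^TZ\dot\psi\big\rangle\\&\le\big\langle|Z\psi|^2+\tau^2|Z\dot\psi|^2\big\rangle\\&=\big\langle|Z(v-V\mathbf 1)|^2\big\rangle\le\|Z\|^2Nw^2.\end{aligned}$$

The off-diagonal entries of $Z$ are $-1/(2H(k-n))$, so $\|Z\|\le\pi/(2H)$ by (F3). Thus

$$\mu\le\frac{2Vw+\pi^2w^2/4}{H^2}+O(\vartheta).$$

Since $w<V$, $2+\pi^2/4<5$ and $H>\ln N$, the claim follows for small $\vartheta$. ∎

## VII. Conclusion

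We bounded the demand that a DC microgrid with ideal equal-voltage sources and finite-energy buses can serve under any controller. For lossless filters and a common positive line time constant, condition (1) determines this demand up to a universal constant on planar networks. On general networks it does so up to a factor of order $\ln^2N$, which is optimal for a fixed band. The power flow equations can underestimate the same quantity by a factor of order $N$. For consuming loads, local feedback with synchronised references and surplus dissipation stabilises the periodic operation globally.

The construction relies on the lumped, averaged model remaining valid at the ripple frequency, and the extremal examples have parameters that span many orders of magnitude. Open problems include the best constants, the effect of converter ratings, and the generation of the references without a common clock.

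## Appendix: Proof of (10)

On $[0,\pi]$, the function $M(\rho)=\int_0^\rho t\sin t\,dt$ is increasing and lies between $\rho^3/3-\rho^5/30$ and $\rho^3/3$. For $\rho\ge\pi$, the last integral in (9) is an even convex function of $\cos\rho$. It equals $2$ at $\cos\rho=0$ and $\pi$ at $\cos\rho=\pm1$, so $2\le M(\rho)\le\pi$. In particular, $M(\rho)\le\rho^3/3$ for all $\rho\ge0$.

Put $G(\rho)=f(\rho)-1+e^{-\rho}$.

For $0\le\rho\le1$, use $M(\rho)\ge3\rho^3/10$ and $1-e^{-\rho}\le\rho-\rho^2/2+\rho^3/6$ to obtain

$$G(\rho)\ge\rho^2\Big[\frac12-\frac\rho{1+\rho^2}+\frac{2\rho}{15}\Big]\ge\rho^2\Big[\frac{(1-\rho)^2}4+\frac{2\rho}{15}\Big]\ge\frac{26}{225}\rho^2\ge\frac{\rho^2}9.$$

For $1\le\rho\le2$, we have $G'(\rho)\ge-\frac18+\sin1-e^{-1}>0$, so $G(\rho)\ge G(1)\ge1/9$.

For $\rho\ge2$, we have $M(\rho)\ge\min\{M(2),2\}>1.7$, so $G(\rho)>0.7$.

For negative arguments, let $\rho\ge0$. Since $f$ is odd and $f(\rho)\le\rho+\rho^3/3$,

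$$G(-\rho)=e^\rho-1-f(\rho)\ge\rho^2\Big(\frac12-\frac\rho6+\frac{\rho^2}{24}\Big)\ge\frac{\rho^2}3.\qquad∎$$

## References

[1] A. J. Malan, J. Ferguson, M. Cucuzzella, J. M. A. Scherpen, and S. Hohmann, "Passivation of clustered DC microgrids with non-monotone loads," arXiv:2404.19520, 2024.

[2] N. Barabanov, R. Ortega, R. Griñó, and B. Polyak, "On existence and stability of equilibria of linear time-invariant systems with constant power loads," *IEEE Trans. Circuits Syst. I*, vol. 63, 2016.

[3] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[4] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Voltage collapse in complex power grids," *Nature Commun.*, vol. 7, 2016.

[5] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, vol. 65, 2020.

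[6] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads—Part I: A full characterization of power flow feasibility, long-term voltage stability and their correspondence," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[7] K. Cavanagh, J. A. Belk, and K. Turitsyn, "Transient stability guarantees for ad hoc DC microgrids," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[8] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

[9] M. A. Desai, G. Valverde, and G. Hug, "Loadability limits under periodic load forcing," arXiv:2608.21256, 2026.

[10] S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[11] J. A. Ferreira, "The multilevel modular DC converter," *IEEE Trans. Power Electron.*, vol. 28, 2013.

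[12] R. Dey, "Architecture and power balancing strategies of multifrequency microgrid," Ph.D. thesis, Indian Institute of Technology Guwahati, 2022.

[13] S. Peyghami, P. Davari, H. Mokhtari, and F. Blaabjerg, "Decentralized droop control in DC microgrids based on a frequency injection approach," *IEEE Trans. Smart Grid*, vol. 10, 2019.

[14] O. V. Borodin, "On acyclic colorings of planar graphs," *Discrete Math.*, vol. 25, 1979.

[15] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.

[16] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, vol. 29, 2014.

[17] A. Raspaud and E. Sopena, "Good and semi-strong colorings of oriented planar graphs," *Inform. Process. Lett.*, vol. 51, 1994.

[18] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

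[19] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[20] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[21] M. Cucuzzella, K. C. Kosaraju, and J. M. A. Scherpen, "Voltage control of DC microgrids: Robustness for unknown ZIP-loads," *IEEE Control Syst. Lett.*, vol. 7, 2023.
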